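# Exact locality is intractable on unlabeled cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *locality* of a graph problem is the number of rounds needed to solve it in the LOCAL model. For locally checkable labeling (LCL) problems on unlabeled cycles, Chang, Studený, and Suomela showed that the *asymptotic* locality can be computed in polynomial time. We study how much more accurate such a computation can be, for deterministic algorithms on long cycles.

For constant-time LCLs on undirected cycles, deciding whether the locality $\tau$ is at most a given number is NEXP-complete. Unconditionally, no polynomial-time algorithm computes $\tau$ with additive error $o(\tau/\log\tau)$. Approximation within any fixed factor strictly between $1$ and $3/2$ is NP-complete, while an algorithm with at most $3\tau+1$ rounds can be synthesized in polynomial time. For LCLs of complexity $\frac12\log^* n+O(1)$ on directed cycles, it is NEXP-hard to determine the additive term.

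## 1 Introduction

The design of distributed algorithms on unlabeled cycles can be automated efficiently, as long as constants do not matter. We show that this breaks down once we ask for an optimal or nearly optimal number of rounds.

**Background: exact locality.** In the LOCAL model [11], the nodes of an $n$-cycle have unique identifiers from a polynomial range that includes $\{1,\dots,n\}$. A $T$-round algorithm, which may depend on $n$, maps the radius-$T$ neighborhood of each node to its output. All algorithms in this work are deterministic.

For an LCL problem $\Pi$ [12], let $T_\Pi(n)$ be the least number of rounds needed on $n$-cycles. For a constant-time problem on undirected cycles, put
$$\tau(\Pi)=\limsup_{n\to\infty}T_\Pi(n).$$

**Prior work: asymptotic classification.** Chang, Studený, and Suomela [6], extending [4], represent an LCL on unlabeled cycles as an automaton over a unary alphabet. From it they determine in polynomial time whether the complexity is $O(1)$, $\Theta(\log^* n)$, or $\Theta(n)$.

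They single out constant-time problems on *undirected* cycles as a new phenomenon. On directed cycles such problems need no communication, but without an orientation they can require nontrivial algorithms. Their method solves all of them through one canonical problem, *distance-$k$ orientation*. It does not tell how many rounds a given problem really needs.

**Contributions.** Below, LCLs are given by explicit lists of allowed label pairs, as in [6]. The integers $T$ and $K$ are given in unary, and gap problems are promise problems.

**Theorem 1.1.** *For constant-time LCLs on undirected cycles:*

1. *Deciding whether $\tau(\Pi)\le T$ is NEXP-complete.*
2. *For every fixed $\delta>0$, it is NEXP-hard to distinguish $\tau(\Pi)\le T$ from $\tau(\Pi)>T+T^{1-\delta}$.*
3. *No polynomial-time algorithm computes $\tau=\tau(\Pi)$ with additive error $o(\tau/\log\tau)$.*

**Theorem 1.2.** *For constant-time LCLs on undirected cycles:*

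1. *In polynomial time one can compute $T$ with $T\le\tau(\Pi)\le3T+1$, together with a $(3T+1)$-round algorithm.*
2. *For every fixed rational $1<\alpha<3/2$, distinguishing $\tau(\Pi)\le T$ from $\tau(\Pi)>\alpha T$ is NP-complete.*

**Theorem 1.3.** *Fix $\delta>0$. Given $K$ and an LCL with $T_\Pi(n)=\frac12\log^* n\pm O(1)$ on directed cycles, it is NEXP-hard to distinguish these cases:*

- *$T_\Pi(n)\le\frac12\log^* n+K$ for all large $n$;*
- *$T_\Pi(n)>\frac12\log^* n+K+K^{1-\delta}$ for all large $n$.*

| Question on undirected cycles | Complexity |
|---|---|
| Is $\tau$ finite? | P [6] |
| Find an algorithm with at most $3\tau+1$ rounds | polynomial time |
| Estimate $\tau$ within a fixed factor in $(1,3/2)$ | NP-complete |
| Estimate $\tau$ within $\pm\,o(\tau/\log\tau)$ | not polynomial time |
| Estimate $\tau$ within $\pm\,\tau^{1-\delta}$, or exactly | NEXP-complete |

*Table 1: The cost of accuracy.*

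**Key idea: identifiers as inputs.** An unlabeled cycle has no input in which to encode a computation, and the algorithm is free to choose convenient outputs. We restrict this freedom by letting an output label assert that a long stretch of neighboring outputs all carry the same bit.

> An algorithm with barely enough rounds can keep such assertions consistent only if its bits are controlled by the two ends of its view. The view then behaves like a double-ended queue, whose contents we choose through the identifiers.

**Comparison with prior work.** Hardness of asymptotic classification is known for richer inputs: it is PSPACE-hard on labeled paths [1], and undecidable on grids [4, 12] and on trees [14]. On unlabeled directed cycles, efficient asymptotic classification has recently been extended to optimization problems [3]. Exact round complexities have been studied for individual problems, notably 3-coloring, partly with SAT solvers [15]. We are not aware of an earlier hardness result for computing locality on unlabeled cycles. The coNP-hardness in [6] concerns the existence of solutions on paths.

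Several of our tools are classical. We use order invariance [12] and Linial's speedup argument [11]. Computations have been encoded in labelings of de Bruijn graphs in [13], and Bartholdi and Salo [2] lay out a grid on a product of two trees, as we do. Lemma 5.1 is a version of Krieger's marker lemma [10]; a similar decomposition appears in [1]. The main new step is to force these structures into *every* nearly optimal algorithm, using a polynomial-size LCL without inputs.

**Organization.** Section 2 gives the definitions. Section 3 proves the upper bounds, and Section 4 the lower bounds for undirected cycles. Section 5 treats directed cycles, and Section 6 lists open questions.

## 2 Representation of problems and algorithms

### 2.1 LCLs and automata

Following [6], an LCL is a triple $\Pi=(\Gamma,C_{\rm edge},C_{\rm node})$. A solution assigns a label from $\Gamma$ to each port (half-edge). The two labels on an edge must form a pair in $C_{\rm edge}$, and the two labels at a node a pair in $C_{\rm node}$. On undirected cycles both relations are symmetric.

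An *automaton* is a finite set of states with a transition relation $\to$. A *loop* is a state $g$ with $g\to g$. On directed cycles, an automaton defines the LCL in which every node outputs a state and consecutive states must form a transition.

**Definition 2.1 (rule).** Let $G$ be a directed multigraph. A *rule of width $W$ on $G$* is a map $f$ from the $W$-edge walks of $G$, called *windows*, to states. For every walk with $W+1$ edges, it must satisfy $f(\text{first window})\to f(\text{last window})$.

Binary words are the walks in the graph with one vertex and two self-loops. A *run* is a maximal constant subword. It is *inner* if it contains neither end of the word. A word is *$k$-sparse* if all its inner runs have length at least $k$.

### 2.2 Algorithms as constraint systems

The *order type* of a sequence of distinct numbers records their relative order. Write $\pi^R$ for the reverse of $\pi$.

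The system $S(T)$ has a variable $A(\pi)\in\Gamma$ for each order type $\pi$ of length $2T+1$. It represents the label that the middle node puts on its port toward the end of the sequence. The constraints are
$$\bigl(A(\pi),A(\pi^R)\bigr)\in C_{\rm node},\qquad \bigl(A(\pi_1),A(\pi_2^R)\bigr)\in C_{\rm edge}.\tag{1}$$
Here $\pi_1,\pi_2$ are the prefix and suffix of length $2T+1$ of any order type of length $2T+2$.

**Lemma 2.2** (cf. [12]). *$\tau(\Pi)\le T$ if and only if $S(T)$ is satisfiable.*

*Proof.* A solution of $S(T)$ is a $T$-round algorithm. Conversely, given an algorithm, color each $(2T+1)$-set of identifiers by the outputs on all its arrangements. For large $n$, Ramsey's theorem gives $2T+2$ identifiers whose $(2T+1)$-subsets have the same color. Every arrangement of these identifiers occurs in some $n$-cycle, so this color satisfies (1). ∎

## 3 Efficient approximation of locality

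A *fragment* of an oriented cycle is a maximal consistently oriented part. In a *distance-$k$ orientation*, every fragment has at least $k$ edges. It is known that one can be found in $O(1)$ rounds [5]; we need an explicit bound.

**Lemma 3.1.** *On long undirected cycles, a distance-$k$ orientation can be computed in $2k-1$ rounds.*

*Proof.* Each edge inspects the $k$ nearest nodes on each side and points toward the side with the largest of these identifiers. This takes $k$ rounds.

Number the nodes consecutively, and let $i$ be a source. The largest identifier in $[i-k,i+k]$ cannot be inspected by both edges at $i$, since both would then point toward it. So it lies at an end of this interval, say at $i+k$. Then all $k$ edges between $i$ and $i+k$ point toward $i+k$.

Thus at least one of the two fragments at every source has length at least $k$. In $k-1$ further rounds, reverse every shorter fragment. It joins the long fragment at its source. ∎

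In [6] it is shown that a constant-time problem has a loop $q$ in its automaton such that $q$ and its mirror image are reachable from each other. The problem is then solved by a distance-$k$ orientation and $O(k)$ further rounds, with $k$ linear in the number of states. By Lemma 3.1, a finite $\tau(\Pi)$ is therefore polynomial in the size of $\Pi$.

We now use the orientation to reduce the number of views that matter.

**Definition 3.2 (sketch).** A *$k$-sketch* consists of:

- a path with an orientation of each edge;
- a set $Z$ of nodes at pairwise distance at least $k$, such that an internal node lies in $Z$ exactly when it is a source or a sink;
- a linear order on the edges incident to $Z$.

Sketches can be reversed and restricted to subpaths. Let $S(T,k)$ be the system (1) with $k$-sketches in place of order types. It has $(T+2)^{O(1+T/k)}$ variables and constraints.

**Lemma 3.3.** *If $\tau(\Pi)\le T$, then $S(T,k)$ is satisfiable. Any solution of $S(T,k)$ gives an algorithm with $T+2k-1$ rounds.*

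*Proof.* For the second claim, apply Lemma 3.1. In $T$ more rounds every node collects its sketch, ordering edges by the identifiers of their endpoints, and looks up its outputs.

For the first claim, we map sketches to order types. Give the $i$th ordered edge weight $1+2^{-i}$ and all other edges weight $1$. Assign heights to the nodes so that the height increases along each oriented edge by its weight.

The height difference of two nodes is an integer plus a signed sum of distinct powers $2^{-i}$, and this sum has absolute value less than $1$. If the integer is nonzero, it determines the sign. Otherwise there is a source or sink between the two nodes, and the lowest-ranked edge between them determines the sign.

Hence all heights are distinct, and the comparison of two nodes depends only on the sketch between them. So the map commutes with restriction and reversal. Composing it with a solution of $S(T)$ solves $S(T,k)$. ∎

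**Proof of the upper bounds in Theorems 1.1 and 1.2.** Guessing a solution of $S(T)$ shows membership in NEXP. For the gap $\alpha$, take $k=\lfloor(\alpha-1)T/2\rfloor$ and guess a solution of $S(T,k)$, which has polynomial size. If $k=0$, then $T$ is bounded and we use $S(T)$.

It remains to solve $S(T,T+1)$ in polynomial time. By Lemma 3.3, the least $T$ for which it is satisfiable then proves Theorem 1.2(1).

Number the nodes of a sketch $-T,\dots,T$, and group the variables by $Z$ up to reflection. A sketch with at most $2T+2$ nodes has $|Z|\le2$, so each group has $O(1)$ variables. Node constraints stay within a group. Edge constraints shift $Z$ by one position, and link distinct groups as follows:

- The groups with $|Z|\le1$ form the path $\emptyset,\{T\},\{T-1\},\dots,\{0\}$.
- For each $T<g\le2T$, the groups $\{i,i+g\}$ form a path. Its only outside link joins its end $\{-T,g-T\}$ to $\{g-T-1\}$.

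The groups thus form a tree, and dynamic programming solves the system in polynomial time. ∎

## 4 Hardness on undirected cycles

### 4.1 Turning automata into symmetric LCLs

In a *bit automaton*, every state $g$ carries two bits $a(g)$ and $b(g)$, which are equal if $g$ is a loop.

A *$(w,k)$-rule* is a map $\phi$ from $k$-sparse words of length $w$ to states with two properties:

- $a(\phi(x))$ and $b(\phi(x))$ are the first and last bits of $x$;
- the condition of Definition 2.1 holds for all $k$-sparse words of length $w+1$.

For a bit automaton $\mathcal C$, define the symmetric LCL $\Pi(\mathcal C)$ as follows. Its labels are the pairs of states $(g,h)$ with $a(g)\ne b(h)$ and $b(g)\ne a(h)$. The ports of an edge must carry labels $(g,h)$ and $(h,g)$. The ports of a node may carry $(g,h)$ and $(g',h')$ if $h\to g'$ and $h'\to g$. So a solution runs $\mathcal C$ once in each direction around the cycle.

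**Lemma 4.1.**

1. *If $\mathcal C$ has a $(w,k)$-rule with $w$ odd, then $\tau(\Pi(\mathcal C))\le(w-1)/2+2k-1$.*
2. *If $\tau(\Pi(\mathcal C))\le W/2$, then there is a rule $f$ of width $W$ on binary words such that, for $c=0,1$, the state $f(c^W)$ is a loop with both bits equal to $c$.*

*Proof.* (1) Compute a distance-$k$ orientation. For the port of $u$ toward $v$, read the $w$ edges centered at $uv$ in the direction from $u$ to $v$. Write $1$ for a forward edge and $0$ for a backward edge, obtaining a word $x$. Output $(\phi(x),\phi(\bar x^R))$, where the bar denotes complementation.

(2) Let $A$ solve $S(\tau)$. Given a binary word, start at height $0$, add $1$ for each letter $1$, and subtract $\sqrt2$ for each letter $0$. The heights are distinct, and their order type on a subword depends only on that subword. Let $f$ be the first component of $A$ on the first $2\tau+1$ heights. The constraints (1) show that $f$ is a rule.

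If $A$ outputs $(g,h)$ on the increasing order type, it outputs $(h,g)$ on the decreasing one. Thus $f(1^W)=g$ and $f(0^W)=h$. Both are loops, and $b(g)\ne a(h)$. Complement the argument of $f$ if necessary. ∎

### 4.2 Factors below 3/2

**Proof of hardness in Theorem 1.2(2).** We reduce from 3-coloring a graph with vertex set $\mathbb Z_N$. Let $s$ be a large constant multiple of $N$, and put $w=2s+2N+3$ and $W=w+s$.

A state of $\mathcal C$ is an $N$-sparse word of length $w$, with a color from $\{1,2,3\}$ on each inner run. Two inner runs must have equal colors if their lengths agree modulo $N$, and different colors if their lengths are adjacent as vertices in $\mathbb Z_N$. A transition shifts the word by one position and preserves the color of every run that is inner before and after the shift. The bits $a,b$ are the first and last letters. Since $w=O(N)$, there are polynomially many states.

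Words without inner runs give a $(w,w)$-rule, so $\Pi(\mathcal C)$ is a constant-time problem. A 3-coloring gives a $(w,N)$-rule, and hence $\tau\le w/2+2N$. We show that $\tau\le W/2$ implies 3-colorability. This suffices, since $W/(w+4N)\to3/2$ as $s/N\to\infty$.

Take $f$ from Lemma 4.1(2). For a bi-infinite word $z$, the state at time $t$ is $f(z[t-W+1,t])$. The words in these states are the subwords $y[t-w+1,t]$ of one bi-infinite word $y$.

Anything that can be read both from the state at time $t_1$ and from the state at time $t_2\ge t_1$ depends only on $z[t_2-W+1,t_1]$. Indeed, we can change $z$ first to the right of this interval and then to the left, preserving one of the two states each time. In particular:

- $y_t$ depends only on $z[t-s,t]$, and equals $z_t$ if this subword is constant.
- For $j-i+3\le w$, whether $y[i,j]$ is a run, and its color if so, depend only on $z[i-1-s,j+1]$.

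For $U,V\in\{s+1,\dots,s+N\}$, take $z=\cdots00\,1^U0^V11\cdots$ with its first $1$ at position $1$. The runs of $y$ containing positions $U$ and $U+V$ have the form
$$R_1=[i,\;U+j],\qquad R_0=[U+i',\;U+V+j'].$$
Here $1\le i,i'\le s+1$ and $0\le j,j'\le s$ do not depend on $U,V$. Since $y_{U+V+i}=y_i=1$, we have $j'<i$. So both runs and their neighboring letters fit into $U+V+2\le w$ positions, and both are inner runs of one state.

The color of $R_1$ does not depend on $V$, because $U+j+1\le U+V$. The color of $R_0$ does not depend on $U$, because $U+i'-1-s\ge1$. The length of each run takes every residue modulo $N$ exactly once. We obtain maps $c_1,c_0\colon\mathbb Z_N\to\{1,2,3\}$ with $c_1(u)=c_0(u)$ for all $u$, and $c_1(u)\ne c_0(v)$ for every edge $uv$. This is a 3-coloring. ∎

### 4.3 Tilings as annotations of words

A *tiling instance* consists of a set of tiles, horizontal and vertical compatibility relations, a corner tile, and $r\ge1$ in unary. It is *solvable* if the $2^r\times2^r$ square has a compatible tiling with the corner tile at $(0,0)$. This problem is NEXP-complete. Moreover, for a Turing machine with running time $2^{O(N)}$, the standard polynomial-time reduction gives $r=O(N)$; see [8].

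Fix an instance and put $m=4r+2$.

**Lemma 4.2.** *In polynomial time we can construct a set $\Sigma$, an element $\sigma_0\in\Sigma$, and relations $\mathrm{Left}_c,\mathrm{Right}_c\subseteq\Sigma^2$ for $c=0,1$, with these properties.*

1. *If the instance is solvable, there is a map $\varphi\colon\{0,1\}^*\to\Sigma$ with $\varphi(\varepsilon)=\sigma_0$ and*
$$(\varphi(u),\varphi(cu))\in\mathrm{Left}_c,\qquad(\varphi(u),\varphi(uc))\in\mathrm{Right}_c.$$
*On words that avoid $11$, such a map exists for every instance.*
2. *Suppose that $\psi(p,q)\in\Sigma$ is defined for all binary words with $|p|+|q|\le m$, that $\psi(\varepsilon,\varepsilon)=\sigma_0$, and that, wherever defined,*
$$(\psi(p,q),\psi(cp,q))\in\mathrm{Left}_c,\qquad(\psi(p,q),\psi(p,qc))\in\mathrm{Right}_c.$$
*Then the instance is solvable.*

*Proof.* The *type* of a word of length at most $m$ records its length, its first and last letters, and the positions of its first and last occurrences of $11$. All longer words share one type. The type of $u$ determines those of $cu$ and $uc$.

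Call $u$ *centered* if $11$ occurs in it exactly once and $u=p\,11\,q$ with $|p|,|q|\le2r$. Let $x$ consist of the 2nd, 4th, … letters of $p$, counted from the right. Let $y$ consist of the 2nd, 4th, … letters of $q$, counted from the left. The type determines whether $u$ is centered and, if so, determines $|p|$ and $|q|$.

For $cd\in\{0,1\}^2$, let $e_{cd}(x)$ be the number whose binary expansion is the first $r$ bits of $xcddd\cdots$. Note that $e_{dd}(xc)=e_{cd}(x)$. The pairs $(e_{01}(x),e_{10}(x))$ with $|x|<r$ are exactly the pairs of consecutive numbers in $[0,2^r-1]$.

An element of $\Sigma$ is a type, together with a $4\times4$ table $E$ of tiles if the type is centered. The entry $E[\eta,\zeta]$ is meant to be the tile at $(e_\eta(x),e_\zeta(y))$. We require:

- If $|x|<r$, then $E[01,\zeta]$ and $E[10,\zeta]$ are horizontally compatible. If $|x|=r$, then $E[\eta,\zeta]$ does not depend on $\eta$.
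- The analogous conditions hold for $y$, the second index, and vertical compatibility.
- If $|x|=|y|=0$, then $E[00,00]$ is the corner tile.

Let $\sigma_0$ be the type of $\varepsilon$. A pair belongs to $\mathrm{Left}_c$ if the second type results from prepending $c$ to the first, and, when both are centered, their tables $E,E'$ satisfy:

- $E'=E$, if $|x|$ is unchanged;
- $E'[dd,\zeta]=E[cd,\zeta]$ for all $d,\zeta$, if $|x|$ increases.

Define $\mathrm{Right}_c$ in the same way, with appending, $y$, and the second index.

For (1), fill in the tables from a tiling. Words avoiding $11$ need no table.

For (2), induction shows that $\psi(p,q)$ has the type of $pq$. For $x=x_1\cdots x_i$ and $y=y_1\cdots y_j$ with $i,j\le r$, let $E_{x,y}$ be the table of
$$\psi(x_i0\cdots x_10,\;11\,0y_1\cdots0y_j).$$
For $|x|=|y|=r$ this table is constant; place its tile at $(x,y)$. By downward induction on $|x|+|y|$, the entry $E_{x,y}[\eta,\zeta]$ is the tile placed at $(e_\eta(x),e_\zeta(y))$. The requirements on tables now give all compatibility conditions and the corner condition. ∎

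### 4.4 An automaton for a double-ended queue

Let $s$ be odd, and put $W=8ms$ and $w=W-s$. A *block* is a run of length at least $4s$. When a window slides along a word, the bits of its blocks form a queue. Our automaton stores an annotation of this queue.

The states of $\mathcal C_s$ are the tuples $(a,\lambda,b,\rho,\mu,\sigma)$ with $a,b\in\{0,1\}$, $\lambda,\rho,\mu\in\{1,\dots,w\}$, and $\sigma\in\Sigma$, subject to two conditions:

- if $\rho=w$, then $\lambda=w$ and $a=b$;
- if $\mu=w$, then $\sigma=\sigma_0$.

There is a transition to the primed tuple if all of the following hold.

- **(T1)** $\rho'=\min(\rho+1,w)$ if $b'=b$, and $\rho'=1$ otherwise.
- **(T2)** $\lambda=\min(\lambda'+1,w)$ if $a'=a$, and $\lambda=1$ otherwise.
- **(T3)** $\mu'=4s-1$ if $\rho'\ge4s$, and $\mu'=\min(\mu+1,w)$ otherwise.
- **(T4)** Some $\hat\sigma\in\Sigma$ satisfies both conditions below.
  - If $\lambda=4s$, then $(\hat\sigma,\sigma)\in\mathrm{Left}_a$, and we say that the transition *pops* $a$. Otherwise $\sigma=\hat\sigma$.
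  - If $\rho'=4s$, then $(\hat\sigma,\sigma')\in\mathrm{Right}_{b'}$, and the transition *pushes* $b'$. Otherwise $\sigma'=\hat\sigma$.

A state is *$c$-pure* if $\rho=w$ and $b=c$. By (T1), a closed walk on which $b=c$ throughout consists of $c$-pure states. In particular, $\mathcal C_s$ is a bit automaton.

**Lemma 4.3.** *The automaton $\mathcal C_s$ has a $(w,w)$-rule. If the tiling instance is solvable, it has a $(w,1)$-rule.*

*Proof.* Given $x\in\{0,1\}^w$, let $(a,\lambda)$ be the bit and length of its first run, and $(b,\rho)$ those of its last run. Let $\mu$ be the length of its longest suffix without $4s$ equal consecutive bits. Let $\sigma=\varphi(u)$, where $u$ lists the bits of the blocks of $x$.

Under a shift, the first block disappears exactly when $\lambda=4s$, and a new last block appears exactly when $\rho'=4s$. So (T1)–(T4) hold. For a $w$-sparse word, $u$ avoids $11$, and no tiling is needed. ∎

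We prove the converse on an arbitrary graph, as Section 5 needs this generality. Fix a rule $f$ of width $W$ on $G$ with values in $\mathcal C_s$, and call a window $c$-pure if its state is. A vertex set $X$ is *rich* if, for each $c=0,1$, the graph $G[X]$ contains a $2W$-edge walk all of whose windows are $c$-pure.

**Lemma 4.4.** *If the tiling instance is unsolvable, then $V(G)$ is a union of $32(2m+1)$ sets that are not rich.*

*Proof.* Suppose that it is not such a union. We construct $\psi$ as in Lemma 4.2(2).

*Step 1: pieces.* A *$c$-piece* is a walk of length $2s$ (*short*) or $6s$ (*long*) that is a prefix of a $c$-pure window and a suffix of a $c$-pure window. A rich set contains all four kinds of pieces: take subwalks ending at the middle of its pure walks.

Let $V_0=V(G)$. Let $V_{i+1}$ consist of the vertices of $V_i$ at which a piece of every kind in $G[V_i]$ starts, and a piece of every kind in $G[V_i]$ ends. The vertices that fail one of these eight conditions form a set containing no piece of the corresponding kind. So $V_i\setminus V_{i+1}$ is a union of eight sets that are not rich. By our assumption, there is a vertex $v\in V_{4(2m+1)}$.

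*Step 2: two trees.* Encode three letters by sequences of pieces, writing $c^\ell$ for a $c$-piece of length $\ell$:
$$0\mapsto0^{6s}1^{2s},\qquad1\mapsto0^{2s}1^{6s},\qquad\square\mapsto0^{2s}1^{2s}0^{2s}1^{2s}.$$
Every letter has $8s$ edges, and the bits of consecutive pieces always alternate.

By the choice of $v$, we can choose walks for all words $x,y$ of at most $2m+1$ letters as follows:

- $\mathrm{In}(x)$ encodes $x$ and ends at $v$, and $\mathrm{In}(\beta x)$ extends it backward.
- $\mathrm{Out}(y)$ encodes $y$ and starts at $v$, and $\mathrm{Out}(y\beta)$ extends it forward.

For $|x|+|y|=m$, the walk $\mathrm{In}(x)\mathrm{Out}(y)$ is a window. Let $F(x,y)$ be the $\sigma$-component of its state.

*Step 3: pieces control the bits.* Consider any walk $e_1e_2\cdots$. Let $b_j$ be the $b$-bit of the window ending with $e_j$, and $a_j$ the $a$-bit of the window starting with $e_j$, wherever these windows exist. If $e_{i+1}\cdots e_{i+\ell}$ is a $c$-piece, then
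$$b_j=c\ \text{ for } i+s<j\le i+\ell,\qquad a_j=c\ \text{ for } i<j\le i+\ell-s.\tag{2}$$
To see the first claim, replace the part after the piece so that $e_{i+1}\cdots e_{i+W}$ becomes $c$-pure. This does not change $b_j$ for $j\le i+\ell$. Now (T1) forces $b_j=c$ for the $w$ indices $i+s<j\le i+W$. The second claim follows symmetrically from (T2).

*Step 4: moving by one letter.* In a walk made of encoded letters, (2) fixes $b_j$ except on the first $s$ edges of each piece. Hence the run of $(b_j)$ through the end of a short piece has length at most $3s$. A run that meets no fixed position has length at most $s$. The run through the end of a long piece starts within the first $s+1$ edges of that piece, so it reaches length $4s$ inside the piece.

Therefore, while a piece enters the window, its bit is pushed exactly once if the piece is long, and nothing else is pushed. Symmetrically, while a piece leaves, its bit is popped exactly once if the piece is long, and nothing else is popped.

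Let $|x|+|y|=m-1$, and apply this to $\mathrm{In}(\square\beta x)\mathrm{Out}(y\beta'\square)$. The two outer letters ensure that all windows used in the argument exist. We conclude that the transitions from $F(\beta x,y)$ to $F(x,y\beta')$ pop exactly $\beta$ and push exactly $\beta'$, where $\square$ means that nothing is popped or pushed.

*Step 5: the annotation.* For binary words with $|p|+|q|\le m$, put
$$\psi(p,q)=F(\square^ip,\;q\square^j),\qquad i+j=m-|p|-|q|.$$
By Step 4, this does not depend on the choice of $i$ and $j$. The move from $(\square^{i+1}p,q)$ to $(\square^ip,qc)$ only pushes $c$, which gives the relation $\mathrm{Right}_c$. The move from $(cp,q\square^j)$ to $(p,q\square^{j+1})$ only pops $c$, which gives $\mathrm{Left}_c$.

Finally, $\rho<4s$ during the last $W$ transitions along $\mathrm{In}(\square^{2m+1})$. By (T3), the last state has $\mu=w$. Thus $\psi(\varepsilon,\varepsilon)=F(\square^m,\varepsilon)=\sigma_0$, and Lemma 4.2 shows that the instance is solvable. ∎

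### 4.5 Proof of the lower bounds in Theorem 1.1

Let $\Pi=\Pi(\mathcal C_s)$ and $T=(w+1)/2=O(ms)$. By Lemmas 4.1 and 4.3, $\Pi$ is a constant-time problem, and $\tau(\Pi)\le T$ if the instance is solvable.

Conversely, suppose that $\tau(\Pi)\le W/2$. Lemma 4.1(2) gives a rule on the one-vertex graph for which $0^W$ is $0$-pure and $1^W$ is $1$-pure. The single vertex is then a rich set, so the instance is solvable by Lemma 4.4. Hence
$$\text{solvable}\ \Rightarrow\ \tau(\Pi)\le T,\qquad\text{unsolvable}\ \Rightarrow\ \tau(\Pi)>T+\tfrac{s-1}{2}.\tag{3}$$

The construction takes time polynomial in $s$ and the instance size. Taking $s$ to be a sufficiently large polynomial in the instance size makes $(s-1)/2\ge T^{1-\delta}$. This proves parts 1 and 2.

For part 3, the time hierarchy theorem gives a language decidable in time $2^{O(N)}$ but not in time $O(2^N)$. Reduce it to tilings with $r=O(N)$, and take $s=\Theta(2^{\epsilon N})$ for a fixed $\epsilon>0$. Then $T/\log T=O(s)$, so for large $N$ an estimate with error $o(\tau/\log\tau)$ separates the two cases in (3). A polynomial-time estimator would decide the language in time $(Ns)^{O(1)}$. For small enough $\epsilon$ this is $O(2^N)$, a contradiction. ∎

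## 5 Extension to directed cycles

On directed cycles a loop makes the problem trivial, so we cannot use loops to force pure states. We use closed walks of two prime lengths instead. The next lemma lets us control these closed walks without changing the leading term $\frac12\log^* n$.

### 5.1 Anchors

Given a set of nodes called *anchors*, a *gap* is the distance from one anchor to the next.

**Lemma 5.1.** *Let $Q\ge2$. On long directed cycles, we can choose anchors in $\frac12\log^* n+O(Q^3)$ rounds so that all gaps lie in $[2,2Q+1]$, and any two consecutive gaps that are both at most $Q$ are equal.*

*Proof.* Compute a proper 3-coloring in $\frac12\log^* n+O(1)$ rounds [7, 15]. Call node $i$ *periodic* if the color word on $[i-2Q,i+2Q]$ has a period at most $Q$, and let $d(i)\ge2$ be its least period. Make such a node a *primary* anchor if the word on $[i,i+d(i)-1]$ is lexicographically least among its rotations. These rotations are distinct, by the minimality of $d(i)$.

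By the Fine–Wilf theorem [9], a word of length at least $d+d'$ with periods $d$ and $d'$ has period $\gcd(d,d')$. So if $i<j\le i+Q$ are both periodic, then all nodes of $[i,j]$ are periodic with the same least period. In particular, consecutive primary anchors $i,j$ at distance at most $Q$ satisfy $j-i=d(i)=d(j)$.

A *candidate* is a node at distance more than $Q$ from all primary anchors. Two candidates $i<j\le i+Q$ see different color words within radius $3Q$. Otherwise the word on $[i-3Q,j+3Q]$ would have period $j-i$, and $[i,i+Q]$ would contain a primary anchor.

These words therefore properly color the graph that joins candidates within distance $Q$. It has degree at most $2Q$, and we use at most $3^{6Q+1}$ colors. Linial's algorithm [11] finds a maximal independent set of this graph in $O(Q^2)$ rounds, each simulated in $Q$ rounds on the cycle. Add this set to the anchors. Now every node is within distance $Q$ of an anchor, and every gap next to an added anchor exceeds $Q$. ∎

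### 5.2 The problem and its upper bounds

Put $Q=64m$. By Bertrand's postulate, choose primes $16m<p_0<p_1<Q$. Let $s$ be odd and a sufficiently large polynomial in the size of the tiling instance.

The automaton $\mathcal D$ has the states $(d,i,g)$ with $2\le d\le2Q+1$, $0\le i<d$, and $g\in\mathcal C_s$, where $b(g)=1$ if and only if $d=p_1$. There is a transition to $(d',i',g')$ if $g\to g'$ and one of the following holds:

- $(d',i')=(d,i+1)$;
- $i=d-1$, $i'=0$, and either $d=d'$ or $\max(d,d')>Q$.

Thus $d$ is the current gap and $i$ is the position within it. Let $\Pi$ be the LCL defined by $\mathcal D$.

In a closed walk of length $p_c$, all gaps are at most $Q$. They are therefore equal, and since $p_c$ is prime, they equal $p_c$. Consequently:
$$\text{every closed walk of length }p_c\text{ in }\mathcal D\text{ has only }c\text{-pure states.}\tag{4}$$

**Lemma 5.2.** *We always have $T_\Pi(n)=\frac12\log^* n\pm O(1)$. If the instance is solvable, then $T_\Pi(n)\le\frac12\log^* n+w/2+O(m^3)$ for all large $n$.*

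*Proof.* Suppose first that the instance is solvable. Apply Lemma 5.1, and let each node compute its pair $(d,i)$ and the bit indicating whether $d=p_1$. A node outputs the pair of the node $(w-1)/2$ steps ahead, together with the value of the $(w,1)$-rule on the $w$ bits centered at itself.

For an arbitrary instance, apply Lemma 5.1 with $w\ge Q$ in place of $Q$. A maximal stretch of gaps equal to $p_1$ is then the whole cycle or is bordered by gaps greater than $w$. Merge each such stretch of total length less than $w$ into the next gap. Then cut every gap greater than $Q$ into parts with lengths in $[Q+1,2Q+1]$. All runs of bits now have length at least $w$, so the $(w,w)$-rule applies. These steps take $O(1)$ rounds.

Since $\mathcal D$ has no loop, every solution is a proper coloring with $O(1)$ colors. This requires $\frac12\log^* n-O(1)$ rounds [11]. ∎

### 5.3 The lower bound

Call a coloring of the $j$-edge walks of a directed multigraph *proper* if the prefix and suffix of every $(j+1)$-edge walk have different colors. We use Linial's observation [11]:

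> A proper coloring of the $j$-edge walks with $h$ colors gives a proper coloring of the $(j-1)$-edge walks with $2^h$ colors.

Indeed, color a walk by the set of colors of its one-edge forward extensions. The color of a $j$-edge walk then belongs to the set of its prefix but not to that of its suffix. Write $\exp^{(j)}$ for the $j$-fold iterate of $h\mapsto2^h$.

**Lemma 5.3.** *If the instance is unsolvable, then for all large $n$,*
$$T_\Pi(n)\ge\tfrac12\log^* n+w/2+s/4-O(\log^* s).$$

*Proof.* Let $T=T_\Pi(n)$ and $t=\max(1,2T+1-W)$. The vertices of $G$ are the increasing sequences of $t$ numbers from $\{1,\dots,n\}$. Each increasing sequence of length $t+1$ gives an edge from its prefix to its suffix. The vertices are the $(t-1)$-edge walks of a transitive tournament on $n$ vertices, so
$$n\le\exp^{(t-1)}(\chi(G)).\tag{5}$$

A window of $G$ is an increasing sequence of $t+W\ge2T+1$ identifiers. Applying the algorithm to the first $2T+1$ of them defines a rule $f$ on $G$ with values in $\mathcal D$. By Lemma 4.4, applied to the third component of $f$, the vertex set is a union of $32(2m+1)$ sets that are not rich. We bound the chromatic number of each such set $X$.

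Choose $c$ so that $G[X]$ has no $2W$-edge walk with only $c$-pure windows. Put $p=p_c$ and $j=\lceil s/2\rceil$, so that $jp\ge W$. Let $G'$ be the multigraph on $X$ with one edge for each $p$-edge walk in $G[X]$.

Color each $j$-edge walk of $G'$ by the value of $f$ on the first window of the underlying walk in $G$. If advancing by one edge of $G'$ preserves this color, then the intervening windows give a closed walk of length $p$ in $\mathcal D$. They are all $c$-pure by (4). This cannot happen $j$ times in a row, since that would give a walk with $W+jp\ge2W$ edges and only $c$-pure windows.

Add to the color the largest possible number of consecutive color-preserving advances from the walk. The result is a proper coloring with $j|\mathcal D|$ colors. Hence $\chi(G')\le\exp^{(j)}(j|\mathcal D|)$.

Under a proper vertex coloring of $G'$, monochromatic walks in $G[X]$ have fewer than $p$ edges. Adding to each vertex color the length of the longest such walk from that vertex gives $\chi(G[X])\le p\,\chi(G')$. Altogether,
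$$\chi(G)\le32(2m+1)\,Q\,\exp^{(j)}(j|\mathcal D|).$$

Since $|\mathcal D|$ is polynomial in $s$, this and (5) give $t\ge\log^* n-s/2-O(\log^* s)$. For large $n$ we thus have $t>1$, and
$$2T+1=t+W\ge\log^* n+w+s/2-O(\log^* s).\qquad∎$$

**Proof of Theorem 1.3.** Take $K=\lceil w/2+s/8\rceil=O(ms)$. As $s$ is a sufficiently large polynomial in the instance size, each of $K^{1-\delta}$, the $O(m^3)$ term, and the $O(\log^* s)$ term is less than $s/20$. Lemmas 5.2 and 5.3 give the two cases. ∎

## 6 Discussion

For constant-time problems on undirected cycles, the canonical orientation problem of [6] is enough to come within essentially a factor of $3$ of the optimum in polynomial time. No efficient method achieves a fixed factor below $3/2$ unless P = NP, and none finds the optimum. Two questions remain open.

1. What is the best approximation factor achievable in polynomial time? If P ≠ NP, it lies between $3/2$ and $3$ for large $\tau$. A faster distance-$k$ orientation would directly improve the upper bound.
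2. Given $\Pi$ and $K$, is it decidable whether $T_\Pi(n)\le\frac12\log^* n+K$ for all large $n$ on directed cycles? We have proved only a lower bound for this question.
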